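# An $\epsilon^{-3}$ Barrier for Smooth Stochastic Inclusions with a Minty Solution, and How Min-Max Structure Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Song, Guzmán and Diakonikolas used variance reduction to bring the norm of a monotone operator down to $\epsilon$ with $\mathcal O(\epsilon^{-3})$ stochastic queries. We determine how far this rate can be improved for unconstrained problems in high dimension when monotonicity holds only relative to a solution (the Minty condition). With their multi-point, Lipschitz-in-expectation oracle, every randomized algorithm needs $\Omega(\epsilon^{-3})$ samples, even if the operator has bounded derivatives up to any fixed order $p\ge2$. The exponent is tight. Min-max problems escape this barrier. If a saddle-gradient operator has a Minty solution and bounded first and third derivatives, then $\widetilde{\mathcal O}(\epsilon^{-8/3})$ single-point queries suffice with constant probability. In this model, min-max optimization is therefore polynomially easier than general inclusion.

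## 1 Introduction

Many equilibrium problems in machine learning ask for a zero of an operator $F:\mathbb R^d\to\mathbb R^d$ that is observed only through noisy samples. The leading example is min-max optimization, where $F$ is the gradient with the sign of the maximizing block reversed. The goal is a point with $\|F(u)\|\le\epsilon$.

Cai et al. (2022) lowered the cost of this task from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$ for Lipschitz monotone operators. They used two resources that the earlier bound of Diakonikolas et al. (2021) did not need: an oracle that supports variance reduction, and monotonicity between all pairs of points. The earlier bound already holds if $\langle F(u),u-u^*\rangle\ge0$ for one solution $u^*$ and all $u$. The sharpness condition of Cai et al. has the same one-point form, although they use it together with monotonicity.

The monotone case has since been settled up to logarithms. We ask what their oracle can achieve under the one-point condition alone, if we grant any amount of smoothness in exchange.

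### 1.1 Contributions

All results concern unconstrained problems with a Minty solution within distance $D$ of the starting point. We write $\sigma^2$ for the oracle variance, $L_j$ for a bound on the $j$th derivative of $F$, and $H$ for the bound on the second derivative that $L_1,\dots,L_p$ jointly imply.

**A barrier at every order of smoothness.** For every $p\ge2$ and all sufficiently small $\epsilon$, any randomized algorithm needs $\Omega_p(\sigma^2HD^2/\epsilon^3)$ independent samples in high dimension (Theorem 4.1). Samples may be reused adaptively. The hard operators are sharp, with a modulus that depends on $\epsilon$. A simple averaging method matches the exponent, and matches the whole bound when $\sigma\ge L_1D$ (Corollary 5.3).

**A separation.** For saddle-gradient operators with bounded first and third derivatives, we give an algorithm with complexity $\widetilde{\mathcal O}(\epsilon^{-8/3})$ that uses no variance reduction (Theorem 6.2). We do not prove that $8/3$ is optimal.

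Both upper bounds hold with probability $2/3$ for a randomly selected output.

### 1.2 Techniques

A scaling heuristic suggests a different answer. Hide a hard fixed-point problem with residual $\epsilon$ in a ball of radius $r$. It violates the Minty inequality by about $\epsilon r$. A drift of size $\epsilon r/D$ toward a distant solution repairs this, and detecting the drift takes $\sigma^2D^2/(\epsilon r)^2$ samples. A localized perturbation with $p$ bounded derivatives needs $r\gtrsim\epsilon^{1/p}$, which gives only $\epsilon^{-2-2/p}$.

We keep $r\approx\sqrt\epsilon$ for all $p$ by making the hard problem exactly quadratic. A quadratic term $Q$ cannot be cut off at that scale, so it must be harmless far outside the ball. We therefore require $\langle Q(v),v\rangle=0$, and show that such terms can encode a long hidden path.

A saddle gradient has no nonzero quadratic term of this kind. We make this quantitative with a quadrature formula that has nonnegative weights. It converts a violation of monotonicity at any smaller scale into a separating hyperplane at scale $\epsilon^{1/3}$.

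### 1.3 Related work

**Monotone inclusion.** Chen and Luo (2024), building on Allen-Zhu (2018), obtained $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity. Lee and Kim (2026) obtained $\mathcal O(\epsilon^{-2})$ with the oracle of Cai et al.; see also Yoon and Loizou (2026). Near-optimality follows from Foster et al. (2019).

**Minty conditions.** The best published stochastic bounds that we know of are $\widetilde{\mathcal O}(\epsilon^{-4})$, for Lipschitz operators, with or without variance reduction (Diakonikolas et al., 2021; Pethick et al., 2023; Alacaoglu and Kim, 2026). With exact higher-order oracles, Lin and Jordan (2022) obtain $\mathcal O(\epsilon^{-2/p})$ iterations, a rate that keeps improving with $p$. Without a Minty solution, constrained min-max optimization needs exponentially many queries (Bernasconi et al., 2026).

**Nonconvex minimization.** Arjevani et al. (2020) proved an $\epsilon^{-3}$ barrier at all orders for minimization, without a Minty condition. We borrow rare informative samples from Arjevani et al. (2023) and random rotations from Carmon et al. (2020). Our upper bounds adapt the averaging argument of Cutkosky et al. (2023), the "convex until proven guilty" principle of Carmon et al. (2017), and the separating hyperplanes of Solodov and Svaiter (1999).

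**Hard fixed-point problems.** Our path map follows Hirsch et al. (1989) and Rubinstein (2016). It is also related to the Lipschitz maps without approximate fixed points of Lin and Sternfeld (1985). Circuits of energy-conserving quadratic gates appear in Tao (2016), for a dynamical purpose. Our last change of variables imitates the usual energy estimate for the Lorenz system.

## 2 Preliminaries

Norms are Euclidean, multilinear maps carry the operator norm, and $\mathcal B(y,r)$ is a closed ball. The starting point is $0$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$.

**Classes of operators.** We call $F$ *$\mu$-sharp* at $u^*$ if
$$\langle F(u),u-u^*\rangle\ge\mu\|u-u^*\|^2\qquad\text{for all }u\in\mathbb R^d .$$
When this holds with $\mu=0$, we call $u^*$ a *Minty solution*. For continuous $F$ it forces $F(u^*)=0$.

Fix $p\ge2$ and positive numbers $D$ and $L=L_1,L_2,\dots,L_p$. The class $\mathcal F_p$ consists of the $C^p$ operators, in any finite dimension, that have a Minty solution in $\mathcal B(0,D)$ and satisfy $\|\nabla^jF\|\le L_j$ everywhere for $1\le j\le p$. Put
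$$H=\min_{2\le j\le p}\big(L_jL^{j-2}\big)^{1/(j-1)} .$$
The inequality of Kolmogorov (1939) gives $\|\varphi'\|_\infty\le2\|\varphi\|_\infty^{1-1/k}\|\varphi^{(k)}\|_\infty^{1/k}$ for functions on $\mathbb R$. Applying it to $\varphi(t)=\langle\nabla F(u+th)h',h''\rangle$ shows that $\|\nabla^2F\|\le2H$ on $\mathcal F_p$.

We call $F$ a *saddle gradient* if $F=J\nabla f$, where $J=\operatorname{diag}(I,-I)$ is known.

**Stochastic access.** The oracle returns $\widehat F(u,z)$, where the seeds $z$ are drawn independently from a fixed distribution. The following assumptions are those of Cai et al., except that we also allow adaptive reuse of seeds.

**Assumption 1.** For all $u$, $\mathbb E\widehat F(u,z)=F(u)$ and $\mathbb E\|\widehat F(u,z)-F(u)\|^2\le\sigma^2$.

**Assumption 2.** A seed, once drawn, can be used in any later query.

**Assumption 3.** For all $u,v$, $\mathbb E\|\widehat F(u,z)-\widehat F(v,z)\|^2\le L^2\|u-v\|^2$.

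The lower bound grants all three assumptions. The algorithms use only the first.

## 3 A Hard Quadratic Operator

Fix integers $T\ge8$ and $n\ge T+4$. A *register space* is a finite product of copies of $\mathbb R$ (scalar registers) and of $\mathbb R^n$ (vector registers). The index of a coordinate within a vector register is its *site*.

An *elementary form* is a trilinear form that takes one register from each argument and returns one of
$$ss's'',\qquad s\langle x,x'\rangle,\qquad \sum_{k=5}^Tx_{k+i}\,x'_{k+i'}\,x''_{k+i''}\quad(|i|,|i'|,|i''|\le4).$$
Here $s,s',s''$ are scalars and $x,x',x''$ are vectors. Each form has norm at most one. We call the third kind *local*. The following objects are *admissible*:

- a bilinear map $B$ for which $\langle B(\cdot,\cdot),\cdot\rangle$ is a linear combination of elementary forms;
- a linear map that takes real linear combinations of scalar registers and, separately, of vector registers;
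- a point whose vector registers lie in $\operatorname{span}(e_1,\dots,e_8)$.

**Theorem 3.1.** *There are absolute constants $\beta\ge1\ge\eta>0$ such that, for all $T$ and $n$ as above, some register space carries an operator*
$$\mathcal R(v)=Mv+Q(v)-b,\qquad Q(v)=B(v,v),$$
*with $M,B,b$ admissible and the following properties.*

*(a) The number of registers, the number of elementary forms in $B$, the sizes of their coefficients, $\|M\|$ and $\|b\|$ are at most $\beta$.*

*(b) For all $v$, $\langle Mv,v\rangle\ge\|v\|^2$ and $\langle Q(v),v\rangle=0$.*

*(c) If $\|\mathcal R(v)\|\le\eta$, then some vector register of $v$ has a coordinate of size at least $1/4$ at site $T-2$, $T-1$ or $T$.*

The proof is in Appendix A. With $T=n=\infty$, it also gives a continuous quadratic map on Hilbert space that satisfies (b) and has $\inf_v\|\mathcal R(v)\|>0$.

## 4 Lower Bound at Every Order of Smoothness

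**Theorem 4.1.** *Let $p\ge2$ and*
$$0<\epsilon\le c_p\min\{\sigma,\ L^2/H,\ L_1D,\ L_2D^2,\dots,L_pD^p\}.\tag{4.1}$$
*For every $N\ge1$ there is a dimension $d$ with the following property. Consider any randomized algorithm that makes at most $N$ queries and draws at most*
$$c_p\,\frac{\sigma^2HD^2}{\epsilon^3}$$
*seeds. There are a $C^\infty$ operator $F\in\mathcal F_p$ on $\mathbb R^d$ and an oracle satisfying Assumptions 1–3 for which the output $\hat u$ has $\|F(\hat u)\|\ge2\epsilon$ with probability at least $3/4$. The operator is $\mu$-sharp with $\mu=\epsilon^{3/2}/(\sqrt H D^2)$.*

In particular, $\mathbb E\|F(\hat u)\|>\epsilon$. In terms of $\mu$, the bound is of order $\frac{\sigma^2}{\epsilon^2}\cdot\frac{\sqrt{H\epsilon}}{\mu}$. Thus sharpness without monotonicity cannot give a variance term that is polylogarithmic in $1/\mu$, at any fixed order of smoothness.

*Proof.* Take $T=8(N+1)+3$ in Theorem 3.1, with $n$ to be chosen last. Let $U$ be a uniformly random orthogonal matrix fixing $e_1,\dots,e_8$. It acts on every vector register and leaves scalar registers unchanged. This action commutes with $M$ and with the nonlocal part of $Q$, and it fixes $b$. Write $Q_U(v)=UQ(U^\top v)$. Independently, let $t^*$ be uniform on the sphere of radius $D$ in $\mathbb R^n$.

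**The operator.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a small constant $\vartheta\in(0,1]$ depending on $p$, set
$$\epsilon'=\frac{2\epsilon}{\eta},\qquad r=\sqrt{\frac{\epsilon'}{\vartheta H}},\qquad R=\frac LH,\qquad \delta=\frac{16\beta^2\epsilon' r}{D^2}.$$
We choose $\vartheta$ first and $c_p$ afterward. The definition of $H$ gives $HD^2\ge\min_jL_jD^j$. Hence (4.1) ensures $r\le D/(4\beta)$ and $R\ge(\beta+1)r$. In particular, $\delta\le\epsilon'/r$.

Let $\chi(t)=1-\psi(16\|t-t^*\|^2/D^2)$ for $t\in\mathbb R^n$, and define
$$F(v,t)=\Big(\epsilon'\Big[\frac{Mv}{r}+\psi\Big(\frac{\|v\|^2}{R^2}\Big)\frac{Q_U(v)}{r^2}-\chi(t)b\Big],\ \ \delta(t-t^*)\Big).$$
Put $u=(v,t)$ and $u^*=(0,t^*)$. By Theorem 3.1(b), Young's inequality and $\chi(t)^2\le16\|t-t^*\|^2/D^2$,
$$\langle F(u),u-u^*\rangle\ge\frac{\epsilon'}{2r}\|v\|^2-\frac{\epsilon' r\beta^2}{2}\chi(t)^2+\delta\|t-t^*\|^2\ge\frac\delta2\|u-u^*\|^2 .$$
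Since $\delta/2\ge\mu$, the operator is $\mu$-sharp.

By rescaling, the $j$th derivative of the term containing $Q_U$ has norm at most
$$C_p\,\epsilon' r^{-2}R^{2-j}=C_p\vartheta H^{j-1}L^{2-j}\le C_p\vartheta L_j\qquad(1\le j\le p).$$
The term containing $\chi$ contributes at most $C_p\epsilon'/D^j$. The affine terms contribute at most $(\beta+1)\epsilon'/r\le C\sqrt{\epsilon H}$, and only when $j=1$. For small $\vartheta$ and $c_p$, we get $F\in\mathcal F_p$ and $\|\nabla F\|\le L/2$.

**The oracle.** The local part of $Q$ is a sum of $\mathcal O(T)$ terms. Each is a bounded multiple of a basis vector times a product $\xi\xi'$ of two coordinates, and the three sites involved differ by at most $8$. For $\tau>0$, replace each such product by
$$\pi_\tau(\xi,\xi')=\tfrac14\Big[\big((\xi+\xi')^2-4\tau^2\big)_+-\big((\xi-\xi')^2-4\tau^2\big)_+\Big],$$
and call the resulting map $Q^\tau$. The function $\pi_\tau$ vanishes when $|\xi|,|\xi'|\le\tau$. The difference $\xi\xi'-\pi_\tau$ is bounded by $\tau^2$ and is $3\tau$-Lipschitz.

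Obtain $F^0$ from $F$ by replacing $Q_U(v)$ with $UQ^\tau(U^\top v)$ and the second block with $\delta t$. Define
$$\widehat F(u,z)=F^0(u)+\frac zq\big(F(u)-F^0(u)\big),\qquad z\sim\mathrm{Bernoulli}(q),\qquad q=\frac{2\delta^2D^2}{\sigma^2}.$$
By (4.1), $q\le1$. This oracle is unbiased.

The second block of $F-F^0$ is the constant $-\delta t^*$. The first block has supremum at most $CHT\tau^2$ and Lipschitz constant at most $CHT(\tau+\tau^2/R)$. We can therefore fix $\tau<r/4$, independently of $n$, so that
$$\sup\|F-F^0\|^2\le2\delta^2D^2,\qquad \operatorname{Lip}(F-F^0)\le\sqrt q\,L/2 .$$
Since $\widehat F-F=(z/q-1)(F-F^0)$ and $\mathbb E(z/q-1)^2\le1/q$, Assumptions 1 and 3 hold.

We have $q\le C_p\epsilon^3/(\sigma^2HD^2)$. For small $c_p$, all seeds that the algorithm may draw are thus zero with probability at least $7/8$. In that event, every answer is a value of $F^0$.

**Hiding the path.** Fix the algorithm's internal randomness, and regard its output as query $N+1$. Consider an ideal run in which query $i$ is answered by $F^0$ with two changes. We replace $\chi$ by $1$, and we delete every local term whose two factors both have sites greater than $8i$.

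The surviving local terms involve only sites up to $8(i+1)$. By induction, the $i$th ideal query $(v^i,t^i)$ is a function of $Ue_1,\dots,Ue_{8i}$ alone. Call this query *good* if both of the following hold:

- $\|t^i-t^*\|\ge D/2$;
- either $\|v^i\|\ge2R$, or $|\langle x,Ue_k\rangle|\le\tau$ for every vector register $x$ of $v^i$ and all $8i<k\le T+4$.

At a good query, the ideal answer equals $F^0$.

Given the first $8i$ columns of $U$, each later column is uniform on the unit sphere of a subspace of dimension at least $n-T$. Also, $\|t^i-t^*\|<D/2$ requires the squared cosine between $t^i$ and $t^*$ to exceed $3/4$. By Chebyshev's inequality, query $i$ fails to be good with probability at most
$$\frac4{3n}+\frac{4\beta(T+4)R^2}{\tau^2(n-T)} .$$
Choose $n$ so that all $N+1$ queries are good with probability at least $7/8$. With probability at least $3/4$, the real and ideal runs then coincide, and the output $(v,t)$ is good.

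In this event $\chi(t)=1$. If $\|v\|\le R$, the first block of $F$ is $\epsilon'U\mathcal R(U^\top v/r)$. Its norm exceeds $\epsilon'\eta=2\epsilon$ by Theorem 3.1(c), because $8(N+1)<T-2$ and $\tau<r/4$. If $\|v\|>R$, the inner product of that block with $v/\|v\|$ is at least $\epsilon'(\|v\|/r-\beta)\ge2\epsilon$. Averaging over $(U,t^*)$ yields a fixed hard instance. ∎

For fixed $p,L_j,D,\sigma$, the dimension in this proof is polynomial in $N$ and $1/\epsilon$.

## 5 Tightness of the Lower Bound

This section develops tools that we will reuse for min-max problems. Assume that $F$ is $L$-Lipschitz and has a Minty solution $u^*\in\mathcal B(0,D)$. We may assume $\epsilon<LD$, since otherwise $0$ is a valid output.

All queries will lie within $C_1D$ of $\mathcal B(0,D)$, for an absolute constant $C_1$. The answers then have second moment at most
$$G^2:=\sigma^2+(2+C_1)^2L^2D^2 .$$

For a finitely supported nonnegative measure $\nu$, define
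$$W_a(\nu)=\int\langle F(u),u-a\rangle\,d\nu(u),$$
and write $W_a(u)$ when $\nu$ is a unit mass at $u$. The Minty condition gives
$$\Big\langle\int F\,d\nu,\ a-u^*\Big\rangle\ge-W_a(\nu).\tag{5.1}$$

The first lemma is the standard stochastic regret bound (Nemirovski et al., 2009).

**Lemma 5.1.** *Starting from $y$, take $m$ stochastic operator steps of size $\rho/(G\sqrt m)$, each projected onto $\mathcal B(y,\rho)$. Let $P$ be the uniform distribution on the $m$ query points, and let $g=\|\int F\,dP\|$. There is a random variable $e\ge0$ with $\mathbb Ee\le3G/\sqrt m$ such that*
$$W_a(P)\le\rho e+(\|a-y\|-\rho)\,g\qquad\text{for all }a\in\mathbb R^d.\tag{5.2}$$

*Proof.* Let $u_k$ be the query points and $\widehat F_k=F(u_k)+\xi_k$ the answers. For $a\in\mathcal B(y,\rho)$, telescoping $\|u_k-a\|^2$ gives
$$W_a(P)\le\frac{\rho G}{2\sqrt m}+\frac{\rho\sum_k\|\widehat F_k\|^2}{2Gm^{3/2}}+\frac1m\Big|\sum_k\langle\xi_k,u_k-y\rangle\Big|+\frac\rho m\Big\|\sum_k\xi_k\Big\|=:\rho e .$$
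Martingale orthogonality yields $\mathbb Ee\le(G+2\sigma)/\sqrt m$. The function $a\mapsto W_a(P)$ is affine, and its gradient has norm $g$. Maximizing over the ball gives $W_y(P)\le\rho(e-g)$, and (5.2) follows. ∎

A *local routine of radius $r\le D$* takes $y\in\mathcal B(0,D)$ and makes queries in $\mathcal B(y,C_1r)$. It returns a point $\hat u$ and a rule that gives, for each $a\in\mathcal B(y,r/2)$, a finitely supported measure $\nu_a$ on $\mathcal B(y,C_1r)$ with mass $0<|\nu_a|\le C_1$. The rule uses no further queries. We require that
$$\|F(\hat u)\|\le g+\frac\epsilon2,\qquad W_a(\nu_a)\le r(E-g)\ \text{ for all such }a,\qquad \mathbb E[E]\le\frac\epsilon{200},\tag{5.3}$$
for some random variables $g,E\ge0$ determined by the run. They need not be observable.

> **Algorithm 1 (Outer loop).** Set $y=0$, $K=\lceil100C_1^2G^2/\epsilon^2\rceil$ and $\alpha=r/(K\epsilon)$. Repeat for $\lceil100D^2/r^2\rceil$ epochs:
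>
> 1. Run the local routine at $y$.
> 2. From $a_0=y$, iterate $a_{k+1}=a_k-\alpha|\nu_{a_k}|\widehat F(u_k,z_k)$, with $u_k\sim\nu_{a_k}/|\nu_{a_k}|$ and a fresh seed. Stop at the first index $\tau$ for which $\tau=K$ or $\|a_\tau-y\|>r/2$.
> 3. Replace $y$ by the projection $y^+$ of $(y+a_\tau)/2$ onto $\mathcal B(0,D)$.
>
> Return the point $\hat u$ of a uniformly random epoch.

**Lemma 5.2.** *The output of Algorithm 1 satisfies $\|F(\hat u)\|\le\epsilon$ with probability at least $2/3$.*

*Proof.* Condition on the start of an epoch. By (5.1) and (5.3), each step before $\tau$ changes $\|a_k-u^*\|^2$ by at most $2\alpha r(E-g)+\alpha^2C_1^2G^2$ in conditional expectation. Since $\tau\le K$,
$$\mathbb E\|a_\tau-u^*\|^2\le\|y-u^*\|^2-\frac{2r^2}{K\epsilon}\mathbb E[\tau g]+\frac{r^2}{50}.$$
The parallelogram identity and nonexpansiveness of the projection give
$$\mathbb E\|y^+-u^*\|^2\le\|y-u^*\|^2-\mathbb E\Big[\frac{r^2\tau g}{K\epsilon}+\frac14\|a_\tau-y\|^2\Big]+\frac{r^2}{100}.$$
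If $g\ge\epsilon/2$, the bracket is at least $r^2/16$, whichever stopping rule applied. Summing over epochs shows that the average probability of $g\ge\epsilon/2$ is at most $16/50<1/3$. ∎

**Corollary 5.3.** *Let $p\ge2$ and $F\in\mathcal F_p$. Under Assumption 1, a point with $\|F(\hat u)\|\le\epsilon$ can be found with probability at least $2/3$ using*
$$\mathcal O\Big((\sigma^2+L^2D^2)\Big(\frac1{\epsilon^2}+\frac{HD^2}{\epsilon^3}\Big)\Big)$$
*queries. If (4.1) holds and $\sigma\ge LD$, the complexity of $\mathcal F_p$ is $\Theta_p(\sigma^2HD^2/\epsilon^3)$, with or without Assumptions 2 and 3.*

*Proof.* Apply Lemma 5.1 with $\rho=r=\min\{D,\sqrt{\epsilon/(2H)}\}$ and $m=\lceil(1200G/\epsilon)^2\rceil$. Return the mean $\hat u$ of $P$ and the measures $\nu_a=2P$. Taylor expansion at $\hat u$ gives $\|F(\hat u)\|\le g+Hr^2$. By (5.2), condition (5.3) holds with $E=2e$. Now use Lemma 5.2 and, for the last claim, Theorem 4.1. ∎

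## 6 Faster Convergence for Min-Max Problems

The next lemma is the only place where we use the saddle structure. It bounds the monotonicity expression from below in terms of a nonnegative measure, to which (5.1) applies.

**Lemma 6.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge1$, and suppose that $\|u-a\|$, $\|v-a\|$ and $t\|u-v\|$ are at most $R$. From $a,u,v,t,J$ alone, one can form a finitely supported nonnegative measure $\nu$ on $\mathcal B(a,3R)$, of mass at most $C$, such that*
$$W_a(\nu)\le t^2\langle F(u)-F(v),u-v\rangle+C_0\big(W_a(u)+W_a(v)\big)+CL_3R^4$$
*for every $C^3$ saddle gradient $F$ with $\|\nabla^3F\|\le L_3$.*

*Proof.* **A quadrature rule.** Consider the space of polynomials
$$V=\operatorname{span}\{x,\ y,\ x^2,\ y^2,\ x^3,\ x^2y,\ xy^2,\ y^3\},$$
which omits $1$ and $xy$. Let $\mathcal K\subset V^*$ be the convex cone generated by evaluations at points of $[-2,2]^2$. We claim that evaluation at $(1,1)$ lies in the interior of $\mathcal K$.

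If not, a supporting hyperplane gives a nonzero $\phi\in V$ that is nonnegative on the square and vanishes at $(1,1)$. Then $(0,0)$ and $(1,1)$ are both interior minima. So $\phi$ has no linear part, and $\phi(x,x)$ vanishes identically, being a cubic with two double roots. The coefficients of $x^2$ and $y^2$ are nonnegative and sum to zero, so both vanish. Now $\phi$ is odd and nonnegative, hence zero. This is a contradiction.

Consequently there are $C_0\ge1$, finitely many weights $\lambda_i\ge0$, and points $(x_i,y_i)\in[-2,2]^2$ such that
$$2C_0\,\phi(1,1)-\phi(\tfrac23,2)-\phi(2,\tfrac23)=\sum_i\lambda_i\,\phi(x_i,y_i)\qquad\text{for all }\phi\in V.\tag{6.1}$$

**Taylor expansion.** Write $w_\pm=(w\pm Jw)/2$ for any vector $w$. Let $\mathsf B=\nabla^2f(a)$ and $\mathsf T=\nabla^3f(a)$. Up to an error of $L_3\|w\|^4/6$, the quantity $W_a(a+w)$ equals
$$\omega(w)=\langle\nabla f(a),Jw\rangle+\mathsf B(w,Jw)+\tfrac12\mathsf T(w,w,Jw).$$
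By symmetry, $\mathsf B(w,Jw)=\mathsf B(w_+,w_+)-\mathsf B(w_-,w_-)$. Therefore $\phi(x,y)=\omega(xw_++yw_-)$ belongs to $V$.

Likewise, up to an error of $L_3\|w\|^2\|h\|^2/2$, the quantity $\langle\nabla F(a+w)h,h\rangle$ equals
$$\kappa(w,h)=\sum_{s=\pm1}s\big[\mathsf B(h_s,h_s)+\mathsf T(h_s,h_s,w)\big].$$
For any vector $k$, symmetry of $\mathsf T$ and $Jh_s=sh_s$ give
$$\frac{\omega(k+h_s)+\omega(k-h_s)}2-\omega(k)=s\Big[\mathsf B(h_s,h_s)+\mathsf T\big(h_s,h_s,(I+\tfrac s2J)k\big)\Big].$$
Take $k=k^s:=(I+\frac s2J)^{-1}w$, so that $k^+=\frac23w_++2w_-$ and $k^-=2w_++\frac23w_-$. Summing over $s$ and using (6.1), we obtain
$$\kappa(w,h)+2C_0\,\omega(w)=\sum_{s=\pm1}\frac{\omega(k^s+h_s)+\omega(k^s-h_s)}2+\sum_i\lambda_i\,\omega(x_iw_++y_iw_-).\tag{6.2}$$

**The measure.** Set $h=t(u-v)$, and average (6.2) over $w=u-a$ and $w=v-a$. Let $\nu$ place the resulting weights on the right-hand side at the corresponding arguments, translated by $a$. These arguments have norm at most $3R$, so the Taylor errors total $\mathcal O(L_3R^4)$. Finally, the trapezoid rule gives
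$$\Big|t^2\langle F(u)-F(v),u-v\rangle-\tfrac12\big\langle(\nabla F(u)+\nabla F(v))h,h\big\rangle\Big|\le L_3R^4/12 .\qquad∎$$

**Theorem 6.2.** *Let $F$ be a $C^3$ saddle gradient on $\mathbb R^d$ with a Minty solution in $\mathcal B(0,D)$. Suppose that $\|\nabla F\|\le L$ and $\|\nabla^3F\|\le L_3$. Under Assumption 1, a point with $\|F(\hat u)\|\le\epsilon$ can be found with probability at least $2/3$ using*
$$\mathcal O\Big((\sigma^2+L^2D^2)\Big(\frac1{\epsilon^2}+\frac{L_3^{2/3}D^2}{\epsilon^{8/3}}\Big)\log^3\Big(2+\frac{LD}\epsilon\Big)\Big)$$
*queries, each with a fresh seed.*

*Proof.* We construct a local routine with the parameters
$$r=\min\{D,\ c(\epsilon/L_3)^{1/3}\},\qquad S=\lceil\log_2(2+4Lr/\epsilon)\rceil,\qquad m=\lceil C(S+1)^2G^2/\epsilon^2\rceil .$$

Set $y_0=y$. For $j=0,\dots,S$, run the method of Lemma 5.1 on $\mathcal B(y_j,\rho_j)$ with $\rho_j=2^{-j}r$. This defines $P_j,g_j,e_j$. Let $y_{j+1}$ be the mean of $P_j$, and return $\hat u=y_{S+1}$. All these points lie in $\mathcal B(y,2r)$, and
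$$\|F(\hat u)\|\le g_S+2L\rho_S\le g_S+\epsilon/2 .$$

Fix the outcome of these runs. For $j\ge1$, let $u\sim P_{j-1}$ and $v\sim P_j$ be independent. Then $\|u-v\|\le5\rho_j$. Since $\|y_{j+1}-y_{j-1}\|\le\rho_{j-1}+\rho_j$, inequality (5.2) gives
$$\begin{aligned}\mathbb E_{u,v}\langle F(u)-F(v),u-v\rangle&=W_{y_{j+1}}(P_{j-1})+W_{y_j}(P_j)\\&\le\rho_j\,(g_{j-1}-g_j+2e_{j-1}+e_j).\end{aligned}\tag{6.3}$$
For $a\in\mathcal B(y,r/2)$, it also gives
$$W_a(P_j)\le r(e_j+3g_j),\qquad W_a(P_0)\le r(e_0-g_0/2).\tag{6.4}$$

Put $A=\sqrt{3C_0}$. Apply Lemma 6.1 with $t=2^jA$ and $R=5Ar$. Average the resulting measure over $(u,v)$, divide it by $2^jA^2$, and call the result $\nu_{a,j}$. Its mass is at most $C2^{-j}$. By (6.3) and (6.4),
$$\frac{W_a(\nu_{a,j})}r\le(1+2^{-j})g_{j-1}-(1-2^{-j})g_j+3(e_{j-1}+e_j)+C2^{-j}L_3r^3 .$$

To make these bounds telescope, define
$$\theta_j=\frac{\prod_{i=j+1}^S(1+2^{-i})}{\prod_{i=j}^S(1-2^{-i})},\qquad \nu_a=3\theta_1P_0+\sum_{j=1}^S\theta_j\,\nu_{a,j}.$$
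The weights $\theta_j$ are bounded by an absolute constant. They satisfy $\theta_j(1-2^{-j})=\theta_{j+1}(1+2^{-j-1})$ for $j<S$, and $\theta_S(1-2^{-S})=1$. Thus $g_1,\dots,g_{S-1}$ cancel, and the second bound in (6.4) cancels $g_0$. This leaves
$$W_a(\nu_a)\le r(E-g_S),\qquad E=C\Big(\sum_{j=0}^Se_j+L_3r^3\Big).$$

The mass and support of $\nu_a$ meet the requirements for an absolute constant $C_1$. A small constant in $r$ and a large constant in $m$ ensure $\mathbb E[E]\le\epsilon/200$. Hence (5.3) holds with $g=g_S$, and Lemma 5.2 applies. There are $\mathcal O(D^2/r^2)$ epochs, each with $(S+1)m+K$ queries. ∎

## 7 Conclusion

Under the Minty condition, the exponent $3$ of Cai et al. is the optimal dimension-free exponent for general operators at every fixed order of smoothness $p\ge2$. For saddle gradients it drops to at most $8/3$ once $p\ge3$. It remains open whether $8/3$ is optimal at $p=3$, and whether further derivatives continue to help min-max problems.

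## A Omitted proofs from Section 3

We first build a continuous map whose approximate fixed points lie at the end of a path. We then approximate it by a polynomial circuit, and finally implement the circuit by quadratic equations.

### A.1 A path map and its polynomial approximation

Let $\kappa=10^{-3}$. Write $x_{[k]}=(x_{k-4},\dots,x_{k+4})$, omitting indices below $1$.

**Lemma A.1.** *There are continuous functions $f_1,\dots,f_5$, independent of $T$ and $n$, with $f_5(\xi,s)=0$ whenever $\|\xi\|\le1/2$, such that the following holds. Define $\Phi_T:\mathbb R^n\to\mathbb R^n$ by*
$$\Phi_T(x)_k=f_{\min\{k,5\}}\big(x_{[k]},\|x\|^2\big)\quad(k\le T),\qquad \Phi_T(x)_k=0\quad(k>T).$$
*Then $\|\Phi_T(x)\|\le1$. Moreover, $\|x-\Phi_T(x)\|<\kappa$ implies $\max_{T-2\le k\le T}x_k\ge1/4$.*

*Proof.* In $\ell_2$, let
$$\gamma(t)=\sum_{k\ge1}(1-|t-k|)_+\,e_k\quad(t\in\mathbb R),\qquad \Gamma=\gamma([0,\infty)).$$
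This path is $\sqrt2$-Lipschitz and has norm at most $1$. It vanishes for $t\le0$ and has norm at least $1/\sqrt2$ for $t\ge1$. For $0\le s<t$,
$$\|\gamma(t)-\gamma(s)\|\ge\tfrac13\min\{1,t-s\}.\tag{A.1}$$
To see this, put $k=\lceil t\rceil$ and $\Delta=\gamma(t)-\gamma(s)$. If $s\ge k-1$, then $\Delta_k=t-s$. Otherwise $2\Delta_k+\Delta_{k-1}\ge\min\{1,t-s\}$.

For $x\in\ell_2$, let $\rho=\operatorname{dist}(x,\Gamma)$ and $w(t)=(16\kappa^2-\|x-\gamma(t)\|^2)_+$ for $t\ge0$. By (A.1), the support of $w$ has diameter at most $24\kappa$. If $\rho<4\kappa$, the barycenter $\bar t=\int tw/\int w$ is defined, and $\|x-\gamma(\bar t)\|\le40\kappa$.

Let $h(\rho)$ equal $2$ for $\rho\le\kappa$ and $-2$ for $\rho\ge2\kappa$. Let $\omega(\rho)$ equal $1$ for $\rho\le2\kappa$ and $0$ for $\rho\ge3\kappa$. Interpolate both linearly. Define
$$\Phi(x)=\omega(\rho)\,\gamma\big(\bar t+h(\rho)\big),$$
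with $\Phi(x)=0$ when $\rho\ge3\kappa$.

**Displacement.** We claim that $\|x-\Phi(x)\|\ge\kappa$ for all $x$.

- If $\rho\le\kappa$, then (A.1) gives a distance of at least $1/3-40\kappa$.
- If $\rho>\kappa$ and $\Phi(x)\in\Gamma$, the distance is at least $\rho$.
- Since $[0,1]e_1\subset\Gamma$, the remaining case has $2\kappa<\rho<3\kappa$ and $\bar t>3$. Here $\Phi(x)$ is a multiple of $\gamma(\bar t-2)$, whose support is disjoint from that of $\gamma(\bar t)$. The distance is at least $1/\sqrt2-40\kappa$.

**Locality.** Define $f_k(\xi,s)$ by the formula for $\Phi(x)_k$, with two changes. In computing $\rho$ and $\bar t$, restrict $t$ to $[k-4,k+4]\cap[0,\infty)$. Also replace $\|x-\gamma(t)\|^2$ by
$$(s-\|\xi\|^2)_++\|\xi-\gamma(t)_{[k]}\|^2 .$$
These functions are continuous. For $k\ge5$ they coincide with $f_5$, which vanishes when $\|\xi\|\le1/2$.

At $(\xi,s)=(x_{[k]},\|x\|^2)$, the second change has no effect. If either $f_k(x_{[k]},\|x\|^2)$ or $\Phi(x)_k$ is nonzero, the corresponding barycenter is within $3$ of $k$. The whole support of $w$ then lies in the restricted interval, so the first change has no effect either. Hence $\Phi_T(x)$ is the truncation of $\Phi(x)$ to its first $T$ coordinates.

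**The end of the path.** Suppose $\|x-\Phi_T(x)\|<\kappa$. By the displacement bound, $\Phi(x)$ has a nonzero coordinate beyond $T$, so $\bar t>T-2$. An integer $k$ nearest to $\bar t$ satisfies $k\ge T-2$ and $x_k\ge1/2-40\kappa>1/4$. All coordinates of $x$ beyond $T$ are smaller than $\kappa$, so $k\le T$. ∎

Set $\zeta=10^{-6}$ and $R_0=2+1/\zeta$.

**Lemma A.2.** *There are admissible bilinear maps $B_1,\dots,B_m$ with the following property. Starting from $y_0=(1,e_1,\dots,e_8,y)$, let $y_i=B_i(y_{i-1},y_{i-1})$. Then $P(y):=y_m$ lies in $\mathbb R^n$, and*
$$\|P(y)-\Phi_T(y)\|\le\kappa/4\qquad\text{whenever }\|y\|\le R_0 .$$
*The depth $m$, the numbers of registers and forms, and the coefficients do not depend on $T$ or $n$.*

*Proof.* The functions $f_1,\dots,f_4$ and $f_5(\xi,s)/\|\xi\|^2$, extended by zero at $\xi=0$, are continuous. On the compact set $\{\|\xi\|\le R_0,\ 0\le s\le R_0^2\}$, approximate them by polynomials $\phi_1,\dots,\phi_5$ with error at most $\kappa/(16+36R_0^2)$. Define
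$$P(y)_k=\begin{cases}\phi_k(y_{[k]},\|y\|^2)&k\le4,\\ \|y_{[k]}\|^2\,\phi_5(y_{[k]},\|y\|^2)&5\le k\le T,\\ 0&k>T.\end{cases}$$
Since $\sum_k\|y_{[k]}\|^2\le9R_0^2$, the error is at most $\kappa/4$, even in the $\ell_1$ norm.

It remains to compute $P$. Multiplication by the register $1$, which we carry along, provides copies and linear combinations. Inner products provide $\|y\|^2$ and the first eight coordinates of $y$. Scalar products, followed by multiplication by $e_1,\dots,e_4$, then produce the first four coordinates of $P(y)$.

For $5\le k\le T$, the same polynomial is used at every site, and each of its monomials has degree at least two in $y_{[k]}$. Repeated local products compute such a monomial at all these sites at once. Powers of $\|y\|^2$ enter through scalar–vector products. ∎

### A.2 Proof of Theorem 3.1

The unknowns are $w_0,y\in\mathbb R^n$, $s\in\mathbb R$, and pairs $(w_i,y_i)$ for $1\le i\le m$. Here $w_i$ and $y_i$ lie in the input and output spaces of $B_i$. Collect the unknowns in $v'$, and abbreviate $y_0=(1,e_1,\dots,e_8,y)$. Define $B_i^*$ by $\langle B_i^*(y',w),h\rangle=\langle y',B_i(w,h)\rangle$. This map is admissible.

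For a constant $K\ge1$, let $\mathcal G(v')$ have the components
$$\begin{aligned}
\mathcal G_{w_0}&=(1+\zeta s)w_0-y_m,\\
\mathcal G_{y}&=(1+\zeta s)y-w_0,\\
\mathcal G_s&=s-\zeta(\|w_0\|^2+\|y\|^2),\\
\mathcal G_{w_i}&=w_i-Ky_{i-1}+K^{-2}B_i^*(y_i,w_i),\\
\mathcal G_{y_i}&=y_i-K^{-2}B_i(w_i,w_i).
\end{aligned}$$
The quadratic part of $\mathcal G(v')$ is orthogonal to $v'$. Its contributions cancel within the first three rows and within each later pair. The later rows evaluate the circuit, and the first three return its output to its input through a limiter.

**Step 1: a priori bounds.** Suppose that $\lambda\ge0$ and $\|\mathcal G(v')+\lambda v'\|\le\eta\le1$. Put $a=1+\lambda+\zeta s$. The third row gives $(1+\lambda)s\ge\zeta\|w_0\|^2-1$. Therefore
$$a\ge\frac{1+\lambda}2+\frac{\zeta^2\|w_0\|^2}{1+\lambda}\ge\max\{\tfrac12,\ \zeta\|w_0\|\}.$$
The second row now gives $\|y\|\le(\|w_0\|+1)/a\le R_0$. The first three rows also give
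$$\|w_0\|\le2(\|y_m\|+1),\qquad \|y\|\le2(\|w_0\|+1),\qquad |s|\le\zeta(\|w_0\|^2+\|y\|^2)+1.\tag{A.2}$$

Take the inner product of the $i$th pair of rows with $(w_i,y_i)$. The cubic terms cancel, which leaves $\|w_i\|\le K\|y_{i-1}\|+1$. The row for $y_i$ then gives
$$\|y_i\|\le\|B_i\|(\|y_{i-1}\|+1)^2+1 .$$
By induction, all $\|y_i\|$ and $\|w_i\|/K$ with $i\ge1$ are bounded by an absolute constant that is independent of $K$, $\lambda$ and $\eta$. Together with (A.2), this gives $\|v'\|\le R_1$, where $R_1$ depends only on $K$.

**Step 2: small $\lambda$.** Divide the row for $w_i$ by $K$. The bounds of Step 1 give
$$\|w_i/K-y_{i-1}\|+\|y_i-B_i(w_i/K,w_i/K)\|\le C(\lambda+\eta+K^{-2}).$$
Each layer of the circuit is Lipschitz on bounded sets, so $\|y_m-P(y)\|\le C(\lambda+\eta+K^{-2})$. Fix a large $K$ and a small $\eta\le\zeta$ so that this is at most $\kappa/4$ whenever $\lambda\le\eta$.

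For such $\lambda$, Lemma A.2 gives $\|y_m-\Phi_T(y)\|\le\kappa/2$, and hence $\|y_m\|\le2$. By (A.2), $\|w_0\|\le6$, $\|y\|\le14$ and $|s|\le2$. The first two rows then give
$$\|y_m-y\|\le20|a-1|+2\eta\le62\zeta<\kappa/2 .$$
Thus $\|y-\Phi_T(y)\|<\kappa$. By Lemma A.1, the register $y$ has a coordinate of size at least $1/4$ at site $T-2$, $T-1$ or $T$.

**Step 3: making the linear part positive.** Let $A$ be the linear part of $\mathcal G$. Fix absolute constants $\Lambda\ge\|A\|+1$ and $\theta>0$ with $\theta(\theta R_1^2+2)\le\eta$. Add a scalar register $\xi$, put $v=(v',\xi)$ and $\lambda=\Lambda+\theta\xi$, and define
$$\mathcal R(v)=\Big(\mathcal G(v')+\lambda v',\ \ \frac\lambda\theta-\theta\|v'\|^2-1\Big).$$
The linear part of $\mathcal R$ is $M=(A+\Lambda I)\oplus1$, so $\langle Mv,v\rangle\ge\|v\|^2$. The new quadratic term $(\theta\xi v',-\theta\|v'\|^2)$ is orthogonal to $v$. This proves (b). Admissibility and (a) hold by construction, for a large enough absolute constant $\beta$.

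Finally, suppose that $\|\mathcal R(v)\|\le\eta$. The last component gives $\lambda\ge0$, so $\|v'\|\le R_1$ by Step 1. The same component then gives $\lambda\le\theta(\theta R_1^2+2)\le\eta$. Step 2 proves (c). ∎
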